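\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bx}{\mathbf x}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcT}{\mathcal T}
\newcommand{\ett}{\mathbf 1}

\begin{document}

\title{Existence and Non-Existence of Exact Nash Equilibria in\\ Path-Dependent Controller--Stopper Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon, nonzero-sum games between a controller, who steers the drift and the volatility of a path-dependent and possibly degenerate SDE, and a stopper, who sees only the state. Controls are weak and relaxed, the coefficients are Lipschitz, and the rewards are uniformly continuous on bounded sets. We prove that an exact Nash equilibrium with a non-randomized feedback stopping rule exists under either of two conditions. The first is that the stopper's barrier is smooth near the contact set of her zero-sum game. The second is that those changes of drift that are masked by the noise are locally bounded relative to the noise. Under a convexity condition the equilibrium control is strict.

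The two conditions cannot both be dropped. For every $\alpha<1$ we construct a two-dimensional Markovian game, affine in the control and with locally $\alpha$-H\"older barriers, that has no Nash equilibrium, even in randomized strategies.
\end{abstract}

\section{Introduction}
In a controller--stopper game, one player steers a stochastic system and the other decides when it is shut down. We consider the path-dependent state equation
\begin{align}\label{sde}
X_t=x_0+\int_0^t a(s,X,u_s)ds+\int_0^t\sigma(s,X,u_s)dW_s,\quad t\in[0,T],
\end{align}
where $\sigma$ may be singular. The stopper (she) observes $X$ but not $u$, and therefore uses a feedback stopping rule $\tau=\tau(X)$. The controller (he) maximizes $J^C$ and the stopper maximizes $J^S$, where
\begin{align*}
J^i=\E\Big[\psi^i(\tau,X)+\int_0^\tau f^i(s,X,u_s)ds\Big],\quad i=C,S.
\end{align*}

The zero-sum case is well understood \cite{KS01,KZ,BH,BY,NZ,P1,P2}. In particular, saddle points were obtained in \cite{KZ} for drift control and in \cite{NZ} for weakly compact sets of possibly singular laws. Much less is known about exact equilibria in the nonzero-sum case. For related games of control and stopping they have been constructed for one-dimensional diffusions \cite{KS06}, for drift control under an Isaacs condition \cite{KL}, and by verification in specific models, see e.g.\ \cite{CDS}.

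Our starting point is the work of Perninge \cite{P2}. Let $v^S$ be the value of the zero-sum game in which the controller minimizes $J^S$, and let
\begin{align*}
\tau^*(\bx):=\inf\{t\ge0:v^S(t,\bx)=\psi^S(t,\bx)\}
\end{align*}
be the first contact rule. It is shown in \cite{P2} that $\tau^*$ is optimal in that game, and that it belongs to an $\eps$-Nash equilibrium of the nonzero-sum game for every $\eps>0$. The case $\eps=0$ is left open. The obstacle is that $\tau^*$ is only lower semicontinuous in the path, so that the controller may have no best response, even within a compact set of controls. This causes no trouble when all laws have uniformly integrable densities with respect to one measure. With controlled or degenerate volatility, however, the laws are typically mutually singular.

We show that an exact equilibrium, with a non-randomized feedback stopping rule, exists in each of the following cases (Theorem~\ref{thm:main}).
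\begin{enumerate}
\item[(A)] The barrier $\psi^S$ is smooth near the contact set $\{v^S=\psi^S\}$. No further condition is placed on the dynamics. The stopper may have to wait beyond $\tau^*$.
\item[(B)] Changes of drift that are masked by the noise are locally bounded relative to the noise. No smoothness of the rewards is needed. This covers uniformly elliptic systems, deterministic systems, and arbitrarily degenerate systems of the form $dX=a_0dt+\sigma(u)(\lambda(u)dt+dW)$ with $\lambda$ locally bounded. The equilibrium rule is $\tau^*$, modified on a set of paths that has probability zero in equilibrium.
\end{enumerate}
We also show that the result of \cite{P2} does not extend to $\eps=0$ in general: there are games satisfying its assumptions that have no equilibrium, even when both players randomize (Theorem~\ref{thm:counter}).

Unlike \cite{P2}, we do not allow the barriers to jump in time. We also use weak, relaxed controls, as is customary for existence results already with one player. Under a convexity condition the equilibrium control is strict.

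In case (A), our main observation is that the limit $\bar\tau$ of the first contact rules for the running rewards $f^S+\eps$, as $\eps\downarrow0$, is \emph{upper} semicontinuous. The stopper can then let the controller choose any contact time between $\tau^*$ and $\bar\tau$, and this choice is a compact problem. A reduction to control with discretionary stopping was proposed in Section 5.1 of \cite{P2}; the rule $\bar\tau$ lets us replace its incentive constraints by a closed constraint on paths.

In case (B), the stopper monitors the observable part of the control and punishes deviations by minimax play, a classical device \cite{BCR}. Her tests are built from the contracts of Cvitani\'c, Possama\"i and Touzi \cite{CPT}. The idea of prescribing the quadratic variation and leaving the remaining choices to the agent appears in \cite{CH,CHPT}. In our game there are no transfers and the only sanction is to stop, so the control has to be selected in such a way that this sanction suffices. In both cases we continue the control after the stopping time as in \cite{NZ,P2}.

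\medskip

\textbf{Outline} Section~\ref{sec:prel} fixes the setting and gives the zero-sum results that we need. Section~\ref{sec:main} states the main theorems and reduces existence to a statement about best responses, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:counter} contains the game without an equilibrium.

\section{Preliminaries}\label{sec:prel}
\subsection{Notations}
\begin{itemize}
\item $\bfC^d:=C([0,T];\R^d)$ carries the raw canonical filtration $(\mathcal C_t)$, and $\|\bx\|_t:=\sup_{s\le t}|\bx(s)|$.
\item $\Lambda:=[0,T]\times\bfC^d$ has the pseudo-metric $\mathbf d_\Lambda[(t,\bx),(t',\bx')]:=|t-t'|+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_T$. A subset is \emph{bounded} if $\|\bx\|_t$ is bounded on it. Functions on $\Lambda$ and $\Lambda\times U$ are always Borel and non-anticipative.
\item $\mcT^F$ is the set of feedback stopping rules, that is, of $[0,T]$-valued $(\mathcal C_t)$-stopping times. By Galmarino's test, a Borel map $\tau$ is in $\mcT^F$ if and only if $\tau(\bx')=\tau(\bx)$ whenever $\bx'=\bx$ on $[0,\tau(\bx)]$.
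\item $U$ is a compact metric space and $\mcP(U)$ is the set of probability measures on it. We set $c:=\sigma\sigma^\top$. For $g=a,c,f^i$ and $\mu\in\mcP(U)$ we write $g(t,\bx,\mu):=\int g(t,\bx,u)\mu(du)$.
\end{itemize}

\subsection{Assumptions}
A \emph{running reward} is a function $f:\Lambda\times U\to\R$ of polynomial growth in $\|\bx\|_t$ that is continuous in $u$ and, on bounded sets, uniformly continuous in $\bx$, uniformly in $(t,u)$. A \emph{barrier} is a function $\psi:\Lambda\to\R$ of polynomial growth that is uniformly continuous on bounded sets. The following is in force throughout.

\begin{ass}\label{ass}
The coefficients $a$ and $\sigma$ are continuous in $u$. They are Lipschitz and of linear growth in $\bx$ with respect to $\|\cdot\|_t$, uniformly in $(t,u)$. The functions $f^C,f^S$ are running rewards and $\psi^C,\psi^S$ are barriers.
\end{ass}

\subsection{Probabilistic setup}
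A \emph{model} starting from $(t,\bx)$ is a filtered probability space, satisfying the usual conditions, with a continuous adapted process $X$ and a predictable $\mcP(U)$-valued process $m$, such that $X=\bx$ on $[0,t]$ and
\[
X_s-\bx(t)-\int_t^sa(r,X,m_r)dr,\quad s\in[t,T],
\]
is a local martingale with quadratic variation $\int_t^sc(r,X,m_r)dr$. The values of $m$ before the starting time are irrelevant and are always reset to a fixed constant. We view $m$ as the measure $m_s(du)ds$, with the weak topology.

A \emph{control} is the law of $(X,m)$ in a model, and $\mcR(t,\bx)$ is the set of controls. Unless otherwise stated, a control is realized in its canonical model, with the augmented filtration of $(X,m)$. It is \emph{strict} if $m_s=\delta_{u_s}$, in which case $X$ is a weak solution of the state equation. It is in \emph{feedback form} if $m_s=\mu(s,X)$. We then denote it by $(P,\mu)$, where $P$ is the law of $X$.

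We start the game from $(0,x_0)$ and write $\mcR:=\mcR(0,x_0)$; other initial histories only change the notation. With $F^i_{t,s}:=\int_t^sf^i(r,X,m_r)dr$ and $F^i_s:=F^i_{0,s}$, the payoffs are
\[
J^i(R,\tau):=\E^R\big[\psi^i(\tau(X),X)+F^i_{\tau(X)}\big],\quad (R,\tau)\in\mcR\times\mcT^F .
\]
The pair $(R,\tau)$ is a \emph{Nash equilibrium} if $J^C(R,\tau)\ge J^C(R',\tau)$ and $J^S(R,\tau)\ge J^S(R,\tau')$ for all $(R',\tau')\in\mcR\times\mcT^F$. The controller's deviations include all strong controls and their mixtures.

\subsection{Preliminary estimates}
We use the following standard facts. For (i) and (ii) see \cite{EKNJ,EKT}, and for (iii) see \cite{EKM}.

\begin{prop}\label{prop:std}
\begin{enumerate}[(i)]
\item $\mcR(t,\bx)$ is non-empty and convex, and $\E^R\|X\|_T^p\le C_p(1+\|\bx\|_t^p)$ for all its elements and all $p\ge1$. If $(t_n,\bx_n)\to(t,\bx)$ and $R_n\in\mcR(t_n,\bx_n)$, then a subsequence of $(R_n)$ converges weakly to an element of $\mcR(t,\bx)$. The integral of a running reward over $[t,s]$ is continuous in $(t,s,X,m)$.
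\item In any model and at any stopping time $\eta\ge t$, the conditional law of $(X,m)$ given $\mcF_\eta$ lies in $\mcR(\eta,X)$ a.s. Continuing after $\eta$ with a Borel selection from $\mcR(\eta,X)$ again gives a model (pasting).
\item The canonical model of $R\in\mcR(t,\bx)$ has an extension by an independent factor on which
\[
dX_s=a(s,X,m_s)ds+\int_U\sigma(s,X,u)\mathbf N(du,ds),\quad s\ge t,
\]
where $\mathbf N$ is a vector of orthogonal continuous martingale measures with intensity $m_s(du)ds$. Solving this equation from $(t',\bx')$ gives a model $(X',m)$, and the usual $L^2$-estimates hold for $X'-X$.
\end{enumerate}
Statements (i) and (ii) also hold for the laws of triples $(X,m,\theta)$, where $\theta\ge t$ is a stopping time of the model and conditioning takes place at $\eta\le\theta$.
\end{prop}

The extension in (iii) does not change the value of optimal stopping problems for $(X,m)$. By (i) and measurable selection \cite{BP}, the supremum over $\mcR(t,\bx)$ of an upper semicontinuous function of $(t,R)$ is upper semicontinuous in $(t,\bx)$ and has a Borel maximizer. The same holds for triples, and under a closed constraint that can always be met.

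\subsection{The zero-sum games}
Given a running reward $f$, with integral $F$, and a barrier $\psi$, let
\[
S(t,R):=\sup_{\tau\ge t}\E^R[\psi(\tau,X)+F_{t,\tau}],\qquad v(t,\bx):=\inf_{R\in\mcR(t,\bx)}S(t,R),
\]
where $\tau$ ranges over the stopping times of the canonical model. Then $v\ge\psi$, with equality at time $T$, and $v$ has polynomial growth. The next lemma is the first contact principle of \cite{NZ,P2}. We include a proof since our formulation differs from theirs.

\begin{lem}\label{lem:zs}
The function $v$ is continuous, and the infimum has a Borel minimizer. In every model starting from $(t,\bx)$, the process $v(s,X)+F_{t,s}$ is a submartingale up to $\tau_t:=\inf\{s\ge t:v(s,X)=\psi(s,X)\}$.
\end{lem}

\begin{proof}
Couple $R\in\mcR(t,\bx)$ with a process $X'$ starting from $(t',\bx')$, as in Proposition~\ref{prop:std}(iii). As the two starting points approach each other in a bounded set, $\mathbf d_\Lambda[(\tau\vee t,X),(\tau\vee t',X')]\to0$ in $L^2$, uniformly in $R$ and in the stopping time $\tau$. The difference between the corresponding rewards therefore tends to zero in $L^1$, with the same uniformity. By symmetry, $v$ is continuous.

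Stopping times can be approximated from the right on dyadic grids, and the indicator of stopping at a grid point can be approximated in $L^2$ by continuous $[0,1]$-valued functions of the past of $(X,m)$. Hence there is a countable family of randomized rules $\theta$, independent of $R$, each stopping on a finite grid with continuous probabilities, such that
\begin{align}\label{count}
S(t,R)=\sup_\theta\E^R[\psi(\theta\vee t,X)+F_{t,\theta\vee t}].
\end{align}
Thus $S$ is lower semicontinuous, and a Borel minimizer exists.

Fix $R\in\mcR(t,\bx)$ and $r\ge t$, and set $\eta:=r\wedge\tau_t$. Paste the minimizer onto $R$ at $\eta$, and let $Z$ be the Snell envelope of $\psi(s,X)+F_{t,s}$ under the resulting control. Then $\E Z_\eta\le\E[v(\eta,X)+F_{t,\eta}]$. By \eqref{count} and conditioning, $Z_s\ge v(s,X)+F_{t,s}$, so $Z$ is strictly above the reward on $[t,\eta)$. It is therefore a martingale on $[t,\eta]$, and
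\[
v(t,\bx)\le \E Z_t=\E Z_\eta\le\E^R[v(\eta,X)+F_{t,\eta}].
\]
Applying this inequality to conditional laws gives the submartingale property.
\end{proof}

For $\eps\ge0$, let $v^S_\eps$ be the value for the data $(f^S+\eps,\psi^S)$ and let $D_\eps:=\{v^S_\eps=\psi^S\}\subset\Lambda$. These sets are closed and shrink as $\eps$ grows. We write $v^S:=v_0^S$ and set
\begin{align*}
D&:=D_0,& \tau^*(\bx)&:=\inf\{t:(t,\bx)\in D\},\\
D_+&:=\bigcup_{\eps>0}D_\eps,& \bar\tau(\bx)&:=\inf\{t:(t,\bx)\in D_+\}.
\end{align*}
Then $\tau^*\le\bar\tau\le T$. Since $0\le v^S_\eps-v^S\le\eps T$, letting $\eps\downarrow0$ in Lemma~\ref{lem:zs} shows that
\begin{align}\label{sub}
L_t:=v^S(t,X)+F^S_t\quad\text{is a submartingale on $[0,\bar\tau]$ under every }R\in\mcR .
\end{align}

Let $-v^C$ be the value for the data $(-f^C,-\psi^C)$. Thus $v^C\le\psi^C$ is what the controller can guarantee against a hostile stopper. The \emph{punishing rule} $\pi_t(\bx):=\inf\{s\ge t:v^C(s,\bx)=\psi^C(s,\bx)\}$ satisfies
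\begin{align}\label{punish}
\E^R[\psi^C(\pi_t,X)+F^C_{t,\pi_t}]\le v^C(t,\bx),\quad\forall R\in\mcR(t,\bx).
\end{align}

\section{Exact Nash equilibria}\label{sec:main}
We call a barrier $\varphi$ \emph{smooth} if there is a running reward $g$ such that $\varphi(s,X)-\int_t^sg(r,X,m_r)dr$ is a martingale in every model. Our two conditions are as follows.
\begin{enumerate}
\item[\textbf{(A)}] Each $(t,\bx)\in D$ with $t<T$ has a neighbourhood on which $\psi^S$ agrees with a smooth barrier.
\item[\textbf{(B)}] For each $K$ there is a $C_K$ with the following property. If $\|\bx\|_t\le K$, and $\mu,\mu'\in\mcP(U)$ and $p\in\R^d$ satisfy
\[
c(t,\bx,\mu)=c(t,\bx,\mu')=:c\quad\text{and}\quad a(t,\bx,\mu)-a(t,\bx,\mu')=cp,
\]
then $p\cdot cp\le C_K$.
\end{enumerate}
By It\^o's formula, (A) holds if $\psi^S(t,\bx)=\Psi(t,\bx(t))$ with $\Psi$ of class $C^{1,2}$ near the contact points.

Condition (B) holds if $a(t,\bx,u)=a_0(t,\bx)+\sigma(t,\bx,u)\lambda(t,\bx,u)$ with $\lambda$ bounded on bounded sets, because then $p\cdot cp\le2\sup_u|\lambda|\,(p\cdot cp)^{1/2}$. This includes uniformly elliptic systems and systems with uncontrolled drift. It also holds if the non-zero eigenvalues of $c(t,\bx,\mu)$ are bounded away from zero on bounded sets, for instance if $\sigma$ is a constant matrix of any rank.

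\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} and at least one of (A) and (B) hold. Then there is a Nash equilibrium $(R,\tau)\in\mcR\times\mcT^F$ with $R$ in feedback form. Moreover:
\begin{enumerate}[(i)]
\item Under (A), it can be chosen so that $\tau^*\le\tau\le\bar\tau$, $R$-a.s., and $J^C(R,\tau)$ is the maximum of $\E[\psi^C(\theta,X)+F^C_\theta]$ over all models and stopping times $\theta\le\bar\tau$ with $(\theta,X)\in D$.
\item Under (B), it can be chosen so that $\tau=\tau^*$, $R$-a.s.
\item In either case $R$ can be taken strict, provided that for each $(t,\bx)$ the sets
\[
\{((a,c)(t,\bx,u),r):u\in U,\ r\le f^C(t,\bx,u)\},\qquad\{((a,c)(t,\bx,u),r):u\in U,\ r\ge f^S(t,\bx,u)\}
\]
are convex.
\end{enumerate}
\end{thm}

A \emph{randomized rule} is a Borel map $\tau$ on $\bfC^d\times[0,1]$ with $\tau(\cdot,r)\in\mcT^F$ for all $r$, where $r$ is drawn uniformly and independently of $(X,m)$. The equilibria above remain equilibria when such rules are allowed.

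\begin{thm}\label{thm:counter}
For every $\alpha\in(0,1)$ there is a game satisfying Assumption~\ref{ass} that has no Nash equilibrium, even with randomized rules. It is Markovian, with $d=2$ and $U=[0,1]$. Its volatility is uncontrolled, $a$, $f^C$ and $f^S$ are affine in $u$, and its barriers are $\alpha$-H\"older on bounded sets.
\end{thm}

Theorem~\ref{thm:counter} is proved in Section~\ref{sec:counter}. Theorem~\ref{thm:main} rests on the following proposition, which we prove in Section~\ref{sec:proof}.

\begin{prop}\label{prop:br}
Under (A) or (B) there is a pair $(R,\tau)\in\mcR\times\mcT^F$ such that $R$ maximizes $J^C(\cdot,\tau)$ over $\mcR$ and
\begin{align}\label{onpath}
\tau\le\bar\tau\quad\text{and}\quad(\tau,X)\in D,\quad R\text{-a.s.}
\end{align}
The pair can be chosen to have property (i), respectively (ii), of Theorem~\ref{thm:main}.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
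Take $(R,\tau)$ from the proposition and paste the minimizer for $v^S$ onto $R$ at $\tau$. Nothing changes up to $\tau$, so the new control, still called $R$, has the same properties. For every $\tau'\in\mcT^F$ we now have
\begin{align}\label{after}
\E^R\big[\ett_{\{\tau'>\tau\}}\big(\psi^S(\tau',X)+F^S_{\tau,\tau'}-v^S(\tau,X)\big)\big]\le0 .
\end{align}
Using \eqref{after} and $\psi^S\le v^S$, and then \eqref{sub} and \eqref{onpath}, we obtain
\begin{align}\label{stopopt}
J^S(R,\tau')\le\E^R[L_{\tau'\wedge\tau}]\le\E^R[L_\tau]=J^S(R,\tau).
\end{align}
Hence $(R,\tau)$ is a Nash equilibrium.

Replacing $m$ by its predictable projection $\mu(s,X)$ on the filtration of $X$ gives a control in feedback form. It has the same law of $X$ and the same payoffs against every feedback rule.

Under the convexity assumption, measurable selection gives $u(s,\bx)$ with the same values of $(a,c)$ as $\mu(s,\bx)$, such that $f^C$ does not decrease on $[0,\tau]$ and $f^S$ does not increase on $(\tau,T]$. We use $u$ in place of $\mu$, keeping the law of $X$. This control is still a best response, and \eqref{onpath} and \eqref{after} are preserved. Since \eqref{sub} holds for every control, \eqref{stopopt} is preserved as well.
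\end{proof}

\section{Proof of Proposition~\ref{prop:br}}\label{sec:proof}
The proof has five steps, each in its own subsection.
\begin{enumerate}
\item Under (A), we show that the time sections of $D_+$ are open.
\item We solve the resulting problem of control with discretionary stopping and implement its solution by a feedback rule. This settles case (A).
\item Under (B), we select a control with the predictable representation property under which the controller never gains from being punished.
\item We optimize over the changes of drift that are masked by the noise.
\item We deter all other deviations by changing $\tau^*$ on a null set. This settles case (B).
\end{enumerate}

\subsection{Stability of the perturbed contact sets}
\begin{lem}\label{lem:open}
Assume (A). If $\eps>0$ and $(t,\bx)\in D_\eps$, then $(t,\bx')\in D_{\eps/2}$ whenever $\delta:=\|\bx'-\bx\|_t$ is small enough.
\end{lem}

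\begin{proof}
We may assume $t<T$, and we drop the superscript $S$. Choose $r\in(0,T-t)$ such that, within distance $3r$ of $(t,\bx)$, $\psi$ agrees with a smooth barrier. Let $g$ be the associated running reward and let $\delta\le r$. Take a minimizer for $v_\eps(t,\bx)$ and couple it with $X'$ starting from $(t,\bx')$. Every stopping time $\tau\ge t$ of the extended model satisfies
\[
\E[\psi(\tau,X)+F_{t,\tau}]-\psi(t,\bx)\le-\eps\E[\tau-t].
\]
It therefore suffices to show that $\E\,\Xi_\tau\le\frac\eps2\E[\tau-t]$ for all such $\tau$, where
\[
\Xi_s:=\psi(s,X')-\psi(t,\bx')-\psi(s,X)+\psi(t,\bx)+\int_t^s\big(f(q,X',m_q)-f(q,X,m_q)\big)dq .
\]
Thus all errors have to be proportional to $\E[\tau-t]$, however small that is.

Let $\vartheta$ be the first time after $t$ at which $|X_s-\bx(t)|\vee|X'_s-\bx'(t)|\vee(s-t)=r$. Set $\eta:=\tau\wedge\vartheta$ and $\ell:=\E[\eta-t]$. Constants below do not depend on $\tau$ or $\bx'$. As the coefficients are bounded before $\vartheta$,
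\begin{align}\label{exit}
\Prob[\tau>\vartheta]\le r^{-1}\ell+r^{-2}\E\big[|X_\eta-\bx(t)|^2+|X'_\eta-\bx'(t)|^2\big]\le C\ell .
\end{align}
Let $\Delta_s:=\sup_{t\le q\le s}|X'_q-\bx'(t)-X_q+\bx(t)|$, so that $\|X'-X\|_s\le\delta+\Delta_s$. The Lipschitz condition and Doob's inequality give
\[
\E\Delta^2_{s\wedge\eta}\le C\,\E\int_t^{s\wedge\eta}(\delta^2+\Delta_q^2)dq\le C\delta^2\ell+C\int_t^s\E\Delta^2_{q\wedge\eta}dq .
\]
By Gr\"onwall's lemma, $\E\Delta_\eta^2\le C\delta^2\ell$. Together with \eqref{exit}, this yields
\begin{align}\label{prop-err}
\E\int_t^\eta\|X'-X\|_s^2ds+\E\big[\ett_{\{\tau>\vartheta\}}\|X'-X\|_\vartheta^2\big]\le C\delta^2\ell .
\end{align}

Fix $\gamma>0$. Up to $\vartheta$, both paths stay where $\psi$ is smooth. By uniform continuity of $f+g$,
\[
\E\,\Xi_\eta=\E\int_t^\eta\big((f+g)(s,X',m_s)-(f+g)(s,X,m_s)\big)ds\le\gamma\ell+C_\gamma\E\int_t^\eta\|X'-X\|_s^2ds .
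\]
Both paths are bounded up to $\vartheta$, so their conditional moments given $\mcF_\vartheta$ are bounded. Moreover, $\E[\|X'-X\|_T^2|\mcF_\vartheta]\le C\|X'-X\|_\vartheta^2$. The growth and local uniform continuity of $f$ and $\psi$ then give
\[
\E\Big[\sup_{s\ge\vartheta}|\Xi_s-\Xi_\vartheta|\,\Big|\,\mcF_\vartheta\Big]\le\gamma+C_\gamma\|X'-X\|^2_\vartheta .
\]
We use this bound on $\{\tau>\vartheta\}\in\mcF_\vartheta$. By \eqref{exit} and \eqref{prop-err}, $\E\,\Xi_\tau\le C(\gamma+C_\gamma\delta^2)\ell$, with $C$ independent of $\gamma$. Choosing first $\gamma$ and then $\delta$ small completes the proof.
\end{proof}

\subsection{Control with discretionary stopping}
Assume (A). Given a model starting from $(t,\bx)$, call a stopping time $\theta\ge t$ \emph{admissible} if, a.s.,
\[
(\theta,X)\in D\quad\text{and}\quad(s,X)\notin D_+\text{ for all }s\in[t,\theta).
\]
The first hitting time of $D$ after $t$ is always admissible. Let $V(t,\bx)$ be the supremum of $\E[\psi^C(\theta,X)+F^C_{t,\theta}]$ over all models and admissible $\theta$. Then $V\ge\psi^C$ on $D$ and $V=\psi^C$ on $D_+$.

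Set $e_t(\bx):=\inf\{s>t:(s,\bx)\in D_+\}\wedge T$. By Lemma~\ref{lem:open}, the set $\{\bx:(s,\bx)\in D_+\}$ is open for each $s$, so $e$ is jointly upper semicontinuous. The constraint
\[
t\le\theta\le e_t(X),\qquad(\theta,X)\in D
\]
is therefore closed in $(t,X,\theta)$. The value $V^\circ$ under this constraint is upper semicontinuous and has a Borel maximizer. If $(t,\bx)\notin D_+$, the constraint is equivalent to admissibility. Hence $V=V^\circ$ outside $D_+$, and $V$ is Borel with a Borel maximizer. Pasting this maximizer shows that, in every model starting from $(0,x_0)$,
\begin{align}\label{dpp}
\E[V(\eta,X)+F^C_\eta]\le V(0,x_0)\quad\text{for all stopping times }\eta\le\bar\tau .
\end{align}

\emph{The stopping rule.} The sets
\[
N_n:=D\cap\{V-\psi^C<1/n\}=D_+\cup\big(D\cap\{V^\circ-\psi^C<1/n\}\big)
\]
are countable unions of closed sets. Since $[0,T]$ is compact, their hitting times $h_n(\bx):=\inf\{t:(t,\bx)\in N_n\}$ are Borel. They increase to a limit $h\le\bar\tau$, and $(h(\bx),\bx)\in D$ because $D$ is closed.

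In general $h$ is not a stopping time of the raw filtration, and we correct this by a delay. If $V(t,\bx)>\psi^C(t,\bx)$, then $t<T$ and $V(t,\bx)>v^C(t,\bx)$. Let $\delta(t,\bx)$ be the largest number $\delta=2^{-j}(T-t)$, $j\ge0$, for which
\begin{align}\label{delay}
\sup_{R\in\mcR(t,\bx)}\E^R[v^C(t+\delta,X)+F^C_{t,t+\delta}]\le V(t,\bx).
\end{align}
The left-hand side is Borel and tends to $v^C(t,\bx)$ as $\delta\downarrow0$, so $\delta(t,\bx)$ is well defined and Borel. With $h=h(\bx)$, define
\[
\tau(\bx):=\begin{cases}h,&\text{if }V(h,\bx)=\psi^C(h,\bx),\\ \pi_{h+\delta(h,\bx)}(\bx),&\text{otherwise.}\end{cases}
\]
Suppose that $\bx'=\bx$ on $[0,\tau(\bx)]$. In the first case $(h,\bx)$ lies in every $N_n$, and in the second case $\tau(\bx)>h$. In both cases $h_n(\bx')=h_n(\bx)$ for all $n$, and it follows that $\tau(\bx')=\tau(\bx)$. Thus $\tau\in\mcT^F$.

In any model, $h$ is a stopping time. Conditioning at $h$ and using \eqref{punish}, \eqref{delay} and \eqref{dpp}, we find
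\begin{align}\label{upperA}
J^C(R',\tau)\le\E^{R'}[V(h,X)+F^C_h]\le V(0,x_0),\quad\forall R'\in\mcR.
\end{align}

\emph{The best response.} Take a model and an admissible $\theta$ that attain $V(0,x_0)$. Let $R$ be the corresponding control, and let $\mathcal M$ be the c\`adl\`ag martingale with terminal value $\psi^C(\theta,X)+F^C_\theta$. For a stopping time $\eta\le\theta$, conditioning gives $\mathcal M_\eta\le V(\eta,X)+F^C_\eta$, and \eqref{dpp} forces equality. By the optional section theorem,
\[
\mathcal M_s=V(s\wedge\theta,X)+F^C_{s\wedge\theta}\quad\text{for all $s$, a.s.}
\]
The right-hand side is a Borel function of continuous adapted processes, hence predictable. A predictable martingale is continuous. Consequently $s\mapsto(V-\psi^C)(s,X)$ is continuous on $[0,\theta]$, and it vanishes at $\theta$.

It follows that $h_n\le\theta$ and $(V-\psi^C)(h_n,X)\le1/n$, and therefore $V(h,X)=\psi^C(h,X)$. Thus $\tau=h$ a.s., and $J^C(R,\tau)=\E\mathcal M_h=V(0,x_0)$. In view of \eqref{upperA}, this proves Proposition~\ref{prop:br} under (A).\qed

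\subsection{Review times and a reference control}
For the rest of the section we assume (B) instead of (A). We first approximate $\tau^*$ by continuous times, a device also used in \cite{ETZ,NZ}. Let $\rho_0:=0$. For $k\ge1$, let $\rho_k(\bx)$ be the unique zero of the continuous and strictly decreasing function
\[
t\mapsto\min_{s\le t}(v^S-\psi^S)(s,\bx)-t/k .
\]
Then $\rho_k\in\mcT^F$ is continuous on $\bfC^d$, and $\rho_k\uparrow\rho_\infty:=\tau^*$. The best payoff of a controller who is held to $v^C$ from time $\rho_k$ onwards is
\[
w_k(t,\bx):=\sup_{R\in\mcR(t,\bx)}\E^R[v^C(\rho_k\vee t,X)+F^C_{t,\rho_k\vee t}].
\]
This function is upper semicontinuous by compactness and lower semicontinuous by coupling, and it has a Borel maximizer. By conditioning and pasting,
\begin{align}\label{wsuper}
w_k(t,X)+F^C_t\quad\text{is a supermartingale on $[0,\rho_k]$ under every }R\in\mcR.
\end{align}
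We have $w_k\ge v^C$, with equality at $\rho_k$. For the inequality, play the optimal control for $v^C(t,\bx)$ against $\pi_{\rho_k\vee t}$ and use \eqref{punish}.

\begin{lem}\label{lem:ref}
There is a control $(P,\mu^0)\in\mcR$ with the following properties, relative to the usual $P$-augmentation $(\mathcal G_t)$ of $(\mathcal C_t)$.
\begin{enumerate}[(i)]
\item For $k\ge1$, we have $w_k(t,X)\le\E^P[\psi^C(\tau^*,X)+F^C_{t,\tau^*}\,|\,\mathcal G_t]$ on $\{\rho_{k-1}\le t\le\rho_k\}$.
\item $\mathcal G_0$ is trivial, and every local martingale is a constant plus a stochastic integral with respect to $M:=X-x_0-\int_0^\cdot a(s,X,\mu^0_s)ds$.
\end{enumerate}
\end{lem}

\begin{proof}
The functions
\[
\ell_k(R):=\E^R\big[w_k(\rho_{k-1},X)-v^C(\rho_k,X)-F^C_{\rho_{k-1},\rho_k}\big]
\]
are non-negative, affine and continuous on $\mcR$. By pasting maximizers, any finite number of them can be made to vanish. Hence $\mcK:=\{R:\ell_k(R)=0\text{ for all }k\}$ is a non-empty compact face of $\mcR$.

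Under $R\in\mcK$, the process in \eqref{wsuper} is a martingale on $[\rho_{k-1},\rho_k]$. At time $\rho_k$ we have $w_k=v^C\le w_{k+1}$. Iterating, we get $w_k(t,X)\le\E^R[v^C(\rho_j,X)+F^C_{t,\rho_j}|\mcF_t]$ on $\{\rho_{k-1}\le t\le\rho_k\}$ for all $j\ge k$. Letting $j\to\infty$ and using $v^C\le\psi^C$ shows that (i) holds for every element of $\mcK$ in feedback form.

The laws of $X$ under elements of $\mcK$ form a compact convex set. Let $P$ be an extreme point. Projection to feedback form preserves each $\ell_k$, so $(P,\mu^0)\in\mcK$ for some $\mu^0$. Suppose that $P=\frac12(P_1+P_2)$, where $M$ is a local martingale under both $P_i$. Since $P_i\ll P$, the quadratic variation is unchanged and $(P_i,\mu^0)\in\mcR$. As $\mcK$ is a face, both controls lie in $\mcK$, so $P_1=P_2$. Thus $P$ is extremal among the laws under which $M$ is a local martingale. By the Jacod--Yor theorem \cite[Chapter XI]{Jacod}, this is equivalent to (ii).
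\end{proof}

\subsection{Optimizing the hidden drift}
Write $b_t:=a(t,X,\mu^0_t)$ and $c_t:=c(t,X,\mu_t^0)$, and consider the non-empty compact sets
\[
A_t:=\{\mu\in\mcP(U):c(t,X,\mu)=c_t,\ a(t,X,\mu)-b_t\in\operatorname{range}c_t\}.
\]
For a predictable selection $\mu$ of $A$, write $a(t,X,\mu_t)-b_t=c_tp^\mu_t$ with $p^\mu$ predictable, and let $\mathcal E^\mu$ be the stochastic exponential of $\int p^\mu\cdot dM$. By (B),
\begin{align}\label{snr}
p_t^\mu\cdot c_tp_t^\mu\le C_K\quad\text{when }\|X\|_t\le K .
\end{align}
Stopped when $|X|$ reaches $K$, the process $\mathcal E^\mu$ is therefore a martingale and defines a control. Under that control, $|X|$ reaches $K$ with probability at most $C/K$. Letting $K\to\infty$ gives $\E^P\mathcal E^\mu_T=1$. Hence $P^\mu:=\mathcal E_T^\mu\cdot P$ is equivalent to $P$, and $(P^\mu,\mu)\in\mcR$. Define
\[
Y_t:=\operatorname*{ess\,sup}_\mu\E^{P^\mu}\Big[\psi^C(\tau^*,X)+\int_{t\wedge\tau^*}^{\tau^*}f^C(s,X,\mu_s)ds\,\Big|\,\mathcal G_t\Big].
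\]
The proof of the next lemma follows Davis \cite{Davis}.

\begin{lem}\label{lem:hidden}
There is a predictable $Z$ with $\int_0^TZ_t\cdot c_tZ_t\,dt<\infty$ such that, $P$-a.s.\ on $[0,\tau^*]$,
\begin{align}\label{bsde}
dY_t=Z_t\cdot dM_t-H^0_tdt,\qquad H^0_t:=\max_{\mu\in A_t}\big\{Z_t\cdot(a(t,X,\mu)-b_t)+f^C(t,X,\mu)\big\}.
\end{align}
For a predictable maximizer $\mu^*$, the control $R^*:=(P^{\mu^*},\mu^*)$ satisfies $J^C(R^*,\tau^*)=Y_0$. Moreover, $Y_{\tau^*}=\psi^C(\tau^*,X)$ and $Y_t\ge w_k(t,X)$ on $[\rho_{k-1},\rho_k]$.
\end{lem}

\begin{proof}
The selections are stable under switching at stopping times. By the martingale optimality principle \cite{EK}, $Y$ has a c\`adl\`ag version, and $Y+\int_0^{\cdot\wedge\tau^*}f^C(s,X,\mu_s)ds$ is a $P^\mu$-supermartingale for each $\mu$. It is of class (D), since $|Y|$ is bounded by a polynomial in $\|X\|_T$.

By Lemma~\ref{lem:ref}(ii), $Y=Y_0+\int Z\cdot dM-B$, with $B$ predictable and of finite variation. By Girsanov's theorem, the increasing process in the Doob--Meyer decomposition under $P^\mu$ is
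\[
K^\mu_t=B_t-\int_0^t\big(Z_s\cdot(a(s,X,\mu_s)-b_s)+f^C(s,X,\mu_s)\big)ds,\quad t\le\tau^* .
\]
Thus $0\le K^{\mu^*}\le K^\mu$, and the definition of $Y_0$ gives
\[
\inf_\mu\E^P[\mathcal E^\mu_TK^{\mu^*}_{\tau^*}]\le\inf_\mu\E^{P^\mu}[K^\mu_{\tau^*}]=0 .
\]
By \eqref{snr}, $\log\mathcal E_T^\mu$ is bounded in $P$-probability, uniformly in $\mu$. Hence $K^{\mu^*}_{\tau^*}=0$. This proves \eqref{bsde} and $J^C(R^*,\tau^*)=Y_0$. The lower bound on $Y$ follows from Lemma~\ref{lem:ref}(i), since $\mu^0$ is a selection.
\end{proof}

\subsection{A modification of $\tau^*$ on a null set}
The process $Y$ is defined only up to $P$-null sets. We approximate it by functionals that the stopper can compute under any control. They have the form introduced in \cite{CPT}.

\begin{lem}\label{lem:score}
There are functions $Y^n:\Lambda\to\R$, $n\ge1$, with the following properties.
\begin{enumerate}[(i)]
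\item Under every $R\in\mcR$, the process $Y^n+F^C$ is a continuous supermartingale that starts at $Y_0+2^{-n}$ and is bounded by an integrable random variable.
\item $P[Y^n\ge Y\text{ on }[0,\tau^*]]\ge1-2^{-n}$.
\end{enumerate}
\end{lem}

\begin{proof}
Define $[\bx]_t$ entrywise as the upper limit of the dyadic sums of products of increments of $\bx(\cdot\wedge t)$, and as zero where this is infinite. Under every control, $[X]$ is indistinguishable from the quadratic variation of $X$, by the moment bounds and the Borel--Cantelli lemma. For $z\in\R^d$ and symmetric $\Gamma$, write $\Gamma:c=\operatorname{tr}(\Gamma c)$ and
\[
H(t,\bx,z,\Gamma):=\max_{u\in U}\{z\cdot a(t,\bx,u)+\Gamma:c(t,\bx,u)+f^C(t,\bx,u)\}.
\]
Suppose that $(z,\Gamma)$ is bounded, $(\mathcal C_t)$-predictable and constant in time between the points of a deterministic grid. Then
\[
Y^{z,\Gamma}_t:=Y_0+\int_0^tz_s\cdot dX_s+\int_0^t\Gamma_s:d[X]_s-\int_0^tH(s,X,z_s,\Gamma_s)ds
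\]
is defined for every path. Under every control, $Y^{z,\Gamma}+F^C$ is continuous, has non-positive drift and is bounded by an integrable random variable. It remains to approximate $Y$ by such processes, uniformly on $[0,\tau^*]$ in $P$-probability, and to add $2^{-n}$.

Under $P$ we have $dY^{z,\Gamma}_t=z_t\cdot dM_t-\Phi_t(z_t,\Gamma_t)dt$, where $\Phi_t(z,\Gamma):=H(t,X,z,\Gamma)-z\cdot b_t-\Gamma:c_t$. The minimax theorem on the compact convex set $\mcP(U)$ gives
\[
\inf_{\zeta\in\ker c_t,\ \Gamma}\Phi_t(Z_t+\zeta,\Gamma)=H^0_t ,
\]
since, after exchanging the order, the infimum is $-\infty$ for every $\mu\notin A_t$. Given $\eps>0$, choose predictable $\eps$-minimizers $(\zeta,\Gamma)$ and put $z:=Z+\zeta$. Then $c(z-Z)=0$ and $|\Phi(z,\Gamma)-H^0|\le\eps$.

Now replace $(z,\Gamma)$ by zero where its norm exceeds a large constant. Then approximate the result boundedly, in $dt\otimes P$-measure, by processes that are constant between grid points. Along a.e.\ path, $Z\cdot cZ$ and $H^0$ are integrable, $\Phi_t(0,0)$ is bounded, and $\Phi_t$ is Lipschitz uniformly in $t$. Dominated convergence therefore shows that
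\[
\int_0^{\tau^*}\big((z_t-Z_t)\cdot c_t(z_t-Z_t)+|\Phi_t(z_t,\Gamma_t)-H^0_t|\big)dt
\]
can be made arbitrarily small in probability. By \eqref{bsde}, this gives the required approximation.
\end{proof}

For $0\le k<\infty$, let $G^n_k$ be the set of paths along which
\[
Y^n\ge w_j\text{ on }[\rho_{j-1},\rho_j]\text{ for }1\le j\le k,\qquad\text{and}\qquad Y^n\ge w_{k+1}\text{ at }\rho_k .
\]
Inequalities on an interval are checked at its end points and rational points, so these sets are Borel. Let $G^n_\infty$ consist of the paths in $\bigcap_{k<\infty}G^n_k$ with $Y^n\ge\psi^C$ at $\tau^*$. By Lemmas~\ref{lem:hidden} and~\ref{lem:score}, $P[G^n_\infty]\ge1-2^{-n}$.

Call a decreasing family $G=(G_k)_{0\le k\le\infty}$ of Borel sets a \emph{test} if $G_k$ is determined by the path up to $\rho_k$ and $G_0$ contains all paths starting at $x_0$. Each $G^n$ is a test. Outside $G_\infty$, let $\kappa\le\infty$ be the first index with $X\notin G_\kappa$, and set
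\[
\Pi(G):=\big(\psi^C(\tau^*,X)+F^C_{\tau^*}\big)\ett_{G_\infty}+\big(v^C(\rho_\kappa,X)+F^C_{\rho_\kappa}\big)\ett_{G_\infty^c}.
\]

\begin{lem}\label{lem:test}
If $G$ is a test with $G_k\subset G^n_k$ for all $k\le\infty$, then $\E^R\,\Pi(G)\le Y_0+2^{-n}$ for every $R\in\mcR$.
\end{lem}

\begin{proof}
Let $s_k:=\inf\{t\in[\rho_{k-1},\rho_k]:Y^n_t<w_k(t,X)\}$, with $\inf\emptyset=\infty$. Put $\xi_0:=Y_0+2^{-n}$. Let $\xi_k:=\xi_{k-1}$ outside $G_{k-1}$, and on $G_{k-1}$ let
\[
\xi_k:=F^C_{\rho_k}+Y^n_{\rho_k}\ett_{\{s_k=\infty\}}+w_k(\rho_k,X)\ett_{\{s_k<\infty\}} .
\]
On $G_{k-1}$ we have $\xi_{k-1}=Y^n_{\rho_{k-1}}+F^C_{\rho_{k-1}}$, and $Y^n\ge w_k$ at $\rho_{k-1}$. By continuity, $Y^n=w_k$ at $s_k$ when $s_k<\infty$. Thus $\xi_k$ is obtained by following the supermartingale $Y^n+F^C$ and switching to the supermartingale \eqref{wsuper} at a time when the two agree. It follows that $(\xi_k)$ is an $(\mcF_{\rho_k})$-supermartingale. It is bounded by an integrable random variable, so its limit satisfies $\E^R\xi_\infty\le\xi_0$.

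If $X\notin G_\infty$ and $\kappa=k<\infty$, then $\xi_\infty=\xi_k\ge v^C(\rho_k,X)+F^C_{\rho_k}$. On $\bigcap_{k<\infty}G_k$ we have $\xi_\infty=Y^n_{\tau^*}+F^C_{\tau^*}$. There $Y^n_{\tau^*}\ge v^C(\tau^*,X)$ by continuity, and on $G_\infty$ also $Y^n_{\tau^*}\ge\psi^C(\tau^*,X)$. Hence $\Pi(G)\le\xi_\infty$.
\end{proof}

The tests $\tilde G^n_k:=\bigcap_{j\ge n}G^j_k$ increase with $n$ to a test $\hat G$, and $P[\hat G_\infty]=1$ by the Borel--Cantelli lemma. On $\hat G_\infty$ we have $\Pi(\tilde G^n)=\Pi(\hat G)$ for large $n$. Outside $\hat G_\infty$, the index $\kappa$ of $\tilde G^n$ increases to the index $\hat\kappa$ of $\hat G$. Since $v^C$ is continuous and $\rho_k\uparrow\rho_\infty$, we get $\Pi(\tilde G^n)\to\Pi(\hat G)$ everywhere. Lemma~\ref{lem:test} and dominated convergence give $\E^R\,\Pi(\hat G)\le Y_0$ for every $R\in\mcR$.

Define
\[
\tau:=\tau^*\text{ on }\hat G_\infty,\qquad\tau:=\pi_{\rho_{\hat\kappa}}\text{ otherwise.}
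\]
By Galmarino's test, $\tau\in\mcT^F$. By \eqref{punish},
\[
J^C(R,\tau)\le\E^R\,\Pi(\hat G)\le Y_0,\quad\forall R\in\mcR .
\]
Since $P^{\mu^*}$ is equivalent to $P$, we have $\tau=\tau^*$, $R^*$-a.s., and so $J^C(R^*,\tau)=Y_0$. The pair $(R^*,\tau)$ proves Proposition~\ref{prop:br} under (B).\qed

\section{A game without an equilibrium}\label{sec:counter}
The game below has two periods. In the first, the controller steers a parameter $y$. If $y$ ends up positive, then his second-period action leaves a trace in the state, and the stopper is willing to continue. Otherwise it leaves no trace, and she stops. The controller therefore wants $y$ to be positive but as small as possible. Loss of information in a limit is a known obstruction to perfect equilibria in infinite games, see \cite{MR}. Here the noise hides the profitable deviations, so that even non-credible threats do not help.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
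Choose an integer $k\ge2$ with $1-1/k\ge\alpha$, and let $\omega(y):=(y^+\wedge1)^k$. Let $T=2$ and $U=[0,1]$. The state $X=(y,z)$ starts at $(1,0)$ and follows
\begin{align*}
dy_t&=-u_tdt+y_t^+dW_t,& dz_t&=0,&&t<1,\\
dy_t&=0,& dz_t&=y_t^+u_tdt+(\omega(y_t)-|z_t|)^+dW_t,&&t\ge1,
\end{align*}
where $W$ is one-dimensional. Set
\[
\phi(y,z):=\frac{(z\wedge\omega(y))\vee(-\omega(y))}{y}\ \text{ for }y>0,\qquad\phi(y,z):=0\ \text{ for }y\le0,
\]
and $\beta(t,y,z):=(1-t)^++(2-t)(\omega(y)-|z|)^+$. The function $\phi$ is bounded and Lipschitz in $y$. For $y>0$,
\[
|\phi(y,z)-\phi(y,z')|\le\min\{|z-z'|/y,\,2y^{k-1}\}\le2|z-z'|^{1-1/k}.
\]
The rewards
\[
\psi^S:=\phi-\beta,\qquad f^S:=-u\ett_{\{t\ge1\}},\qquad\psi^C:=-\phi-y^+,\qquad f^C:=(1+u)\ett_{\{t\ge1\}}
\]
thus have the stated properties. A relaxed control acts only through its mean, which we denote by $u$.

Let $\vartheta\in[1,2]$ be the first zero of $\beta_t:=\beta(t,X_t)$, let $B:=\{y_1>0\}$, and put
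\[
N_t:=\phi(X_t)-\int_1^{t\vee1}u_sds .
\]
Under every control, $N$ vanishes on $[0,1]$ and is a bounded martingale on $[0,\vartheta]$. Indeed, $\vartheta=1$ on $B^c$, while $\phi(X_t)=z_t/y_1$ for $t\in[1,\vartheta]$ on $B$. Stopping at $t$ pays the stopper $N_t-\beta_t$. For $t\ge1$ it pays the controller $t-1-N_t-y_1^+$.

Suppose that $(R,\tau)$ is a Nash equilibrium, where $\tau$ is a randomized rule.

\medskip
\noindent\emph{Step 1: $\tau\ge\vartheta$ a.s.} Replacing $\tau$ by $\tau\vee\vartheta$ raises the stopper's payoff by $\E[\ett_{\{\tau<\vartheta\}}\beta_\tau]$, and $\beta$ is positive before $\vartheta$.

\medskip
\noindent\emph{Step 2: $J^C(R,\tau)\le\E[\ett_B(1-y_1)]$.} On either of the events $B$ and $B^c$, the stopper can switch to $\vartheta$ and receive zero in expectation. Hence $\E[\ett_BN_\tau]\ge0$ and $\E[\ett_{B^c}N_\tau]\ge0$. The first inequality bounds the controller's payoff on $B$ by $\E[\ett_B(1-y_1)]$. The second shows that $\int_1^\tau u_sds=0$ on $B^c$.

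On $B^c$ the controller can use $u=1$ after time $1$ without affecting $X$, which gains him $\E[\ett_{B^c}(\tau-1)]$. Thus $\tau=1$ on $B^c$, and his payoff there is zero.

\medskip
\noindent\emph{Step 3: a strict upper bound.} Let $\mathcal E_t:=e^{W_t-t/2}$. The equation for $y$ is linear until $y$ reaches zero, and afterwards $y$ stays non-positive. Therefore
\[
y_1^+=\mathcal E_1\Big(1-\int_0^1\mathcal E_s^{-1}u_sds\Big)^+\ \ge\ \chi:=\mathcal E_1\Big(1-\int_0^1\mathcal E_s^{-1}ds\Big)^+ .
\]
The event $\{\chi=0\}$ has positive probability, and $y_1^++\ett_{B^c}$ is always positive. By Step 2,
\begin{align}\label{strict}
J^C(R,\tau)\le1-\E[y_1^++\ett_{B^c}]<1-\E\chi .
\end{align}

\medskip
\noindent\emph{Step 4: a profitable deviation.} For $\delta\in(0,1)$, let $R^\delta$ use $u=1$ until $y$ reaches $\delta$ or time reaches $1$, and $u=0$ from then on. After reaching $\delta$, the process $y$ is a positive martingale. Hence $y$ stays positive and $\E^{R^\delta}y_1\le\E\chi+\delta$. In the second period $z$ has no drift and a Lipschitz diffusion coefficient that vanishes at $\pm\omega(y_1)$. It never reaches these points, so $\vartheta=2$, $R^\delta$-a.s.

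Let $S_n$ be the first time at which $y_t\notin(1/n,n)$, or at which $t\ge1$ and $\omega(y_t)-|z_t|\le1/n$, with $S_n=\infty$ if there is none. Before $S_n$, the drift is a bounded multiple of the diffusion coefficient. By Girsanov's theorem and uniqueness for $u=0$, the laws of $X$ stopped at $S_n\wedge2$ are equivalent for all controls. Under $R^\delta$, a.s.\ $S_n=\infty$ for large $n$. The law of $X$ under $R^\delta$ is therefore absolutely continuous with respect to its law under $R$.

Step 1 now gives $\tau\ge\vartheta=2$ also under $R^\delta$, so that
\[
J^C(R^\delta,\tau)=1-\E^{R^\delta}y_1\ge1-\E\chi-\delta .
\]
For small $\delta$ this exceeds $J^C(R,\tau)$, by \eqref{strict}. This contradicts the equilibrium property.
\end{proof}

\subsection{The first contact rule and credibility}
The same example shows two limits to Theorem~\ref{thm:main}. Remove the noise, so that $\sigma\equiv0$. Then (B) holds and equilibria exist. Steps 1 and 2 still apply, and show that every equilibrium pays the controller less than $1$. On the other hand, against a rule that satisfies $\tau\ge\vartheta$ on every feasible path, he obtains $1-\delta$ by steering to $y_1=\delta$ and then using $u=0$.

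Every equilibrium rule must therefore stop before $\vartheta$, with positive probability, on some feasible path. At such a point, waiting until $\vartheta$ is strictly better for the stopper whatever the controller does. In particular, $\tau^*\ge\vartheta$ on feasible paths. Consequently the unmodified rule $\tau^*$ belongs to no equilibrium of this game, so the null set in Theorem~\ref{thm:main}(ii) is needed. For the same reason, ``Nash'' cannot be replaced by ``subgame perfect'' under (B).

The barriers in the example are not Lipschitz. We do not know whether Lipschitz continuity of $\psi^S$ suffices for existence when both (A) and (B) fail.

\begin{thebibliography}{99}
\bibitem{BH} E.~Bayraktar and Y.-J. Huang. On the multidimensional controller-and-stopper games. \emph{SIAM J. Control Optim.}, 51(2):1263--1297, 2013.

\bibitem{BY} E.~Bayraktar and S.~Yao. On the robust optimal stopping problem. \emph{SIAM J. Control Optim.}, 52(5):3135--3175, 2014.

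\bibitem{BP} L.~D. Brown and R.~Purves. Measurable selections of extrema. \emph{Ann. Statist.}, 1:902--912, 1973.

\bibitem{BCR} R.~Buckdahn, P.~Cardaliaguet, and C.~Rainer. Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.}, 43(2):624--642, 2004.

\bibitem{CDS} L.~Campi and D.~De Santis. Nonzero-sum stochastic differential games between an impulse controller and a stopper. \emph{J. Optim. Theory Appl.}, 186:688--724, 2020.

\bibitem{CH} A.~Chiusolo and E.~Hubert. A new approach to principal--agent problems with volatility control. \emph{arXiv:2407.09471}, 2024.

\bibitem{CHPT} A.~Chiusolo, E.~Hubert, D.~Possama\"i, and N.~Touzi. Forcing and duality-corrected contracts for volatility control. \emph{arXiv:2607.27039}, 2026.

\bibitem{CPT} J.~Cvitani\'c, D.~Possama\"i, and N.~Touzi. Dynamic programming approach to principal--agent problems. \emph{Finance Stoch.}, 22:1--37, 2018.

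\bibitem{Davis} M.~H.~A. Davis. On the existence of optimal policies in stochastic control. \emph{SIAM J. Control}, 11(4):587--594, 1973.

\bibitem{ETZ} I.~Ekren, N.~Touzi, and J.~Zhang. Optimal stopping under nonlinear expectation. \emph{Stochastic Process. Appl.}, 124:3277--3311, 2014.

\bibitem{EK} N.~El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Math. 876. Springer, 1981.

\bibitem{EKM} N.~El Karoui and S.~M\'el\'eard. Martingale measures and stochastic calculus. \emph{Probab. Theory Related Fields}, 84:83--101, 1990.

\bibitem{EKNJ} N.~El Karoui, D.~Huu Nguyen, and M.~Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics}, 20:169--219, 1987.

\bibitem{EKT} N.~El Karoui and X.~Tan. Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems. \emph{arXiv:1310.3364}, 2013.

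\bibitem{Jacod} J.~Jacod. \emph{Calcul stochastique et probl\`emes de martingales}. Lecture Notes in Math. 714. Springer, 1979.

\bibitem{KL} I.~Karatzas and Q.~Li. BSDE approach to non-zero-sum stochastic differential games of control and stopping. In \emph{Stochastic Processes, Finance and Control}. World Scientific, 2012.

\bibitem{KS01} I.~Karatzas and W.~D. Sudderth. The controller-and-stopper game for a linear diffusion. \emph{Ann. Probab.}, 29(3):1111--1127, 2001.

\bibitem{KS06} I.~Karatzas and W.~D. Sudderth. Stochastic games of control and stopping for a linear diffusion. In \emph{Random Walk, Sequential Analysis and Related Topics}. World Scientific, 2006.

\bibitem{KZ} I.~Karatzas and I.-M. Zamfirescu. Martingale approach to stochastic differential games of control and stopping. \emph{Ann. Probab.}, 36(4):1495--1527, 2008.

\bibitem{MR} R.~B. Myerson and P.~J. Reny. Perfect conditional $\eps$-equilibria of multi-stage games with infinite sets of signals and actions. \emph{Econometrica}, 88(2):495--531, 2020.

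\bibitem{NZ} M.~Nutz and J.~Zhang. Optimal stopping under adverse nonlinear expectation and related games. \emph{Ann. Appl. Probab.}, 25(5):2503--2534, 2015.

\bibitem{P1} M.~Perninge. A nonlinear Snell envelope representation for path-dependent controller-stopper games. \emph{arXiv:2606.10494}, 2026.

\bibitem{P2} M.~Perninge. Feedback stopping rules in path-dependent controller--stopper games. \emph{arXiv:2607.22882}, 2026.
\end{thebibliography}
\end{document}
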